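\documentclass[12pt,letterpaper]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\hve{\hat\varepsilon}
\def\Risk{\mathcal{R}_n}
\def\so{\sigma^\circ}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\begin{document}

\title[A detection criterion for heteroskedasticity]{A detection criterion for arbitrary scale functions in nonparametric regression with sharp error edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tests for heteroskedasticity are commonly judged by whether they reach alternatives at distance $n^{-1/2}$. We determine what can be reached when the error distribution has a sharp edge, that is, an endpoint near which its mass grows like $t^p$ with $1\le p<2$. There are $m$ quasi-uniform covariates, and the regression function ranges over a H\"older ball of order $s>3m/2$. We attach an explicit index to every measurable scale function that is bounded and bounded away from zero. If the index tends to zero and the error density is regular away from its edges, all tests are asymptotically powerless in the minimax sense. If it tends to infinity, there is a uniformly consistent test. This test is tailored to the scale function and to the constants of the model, but uses neither the error distribution nor the covariate distribution. There is no logarithmic gap. With one edge, smooth departures have detection boundary exactly $n^{-1/2}$, whereas rough departures can be detectable at polynomially faster rates. With two edges, every bounded direction is detectable faster than root-$n$. The criterion also holds when responses are missing at random.
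\end{abstract}

\maketitle

\section{Introduction}

In a residual plot one looks for changes in the spread of the points. If the errors have an endpoint, the plot also has a visible border, and the shape of this border can be much more informative than the spread. We study this effect in the model
\begin{equation}\label{model}
Y=r(X)+\varepsilon,\qquad \varepsilon=\sigma(X)e,
\end{equation}
where $X$ takes values in $[0,1]^m$, the variable $e$ is centred and independent of $X$, and $r$ is an unknown function of H\"older smoothness $s$. From $n$ independent observations we wish to decide between
$$
H_0:\ \sigma \text{ is constant}\qquad\text{and}\qquad H_a:\ \sigma=\sigma_n ,
$$
for a given sequence of scale functions $\sigma_n$.

Chown and M\"uller (2018) test $H_0$ with the process
\begin{equation}\label{CM}
n^{-1/2}\sum_{j=1}^n W_j\1[\hve_j\le t],\qquad t\in\R .
\end{equation}
Here the $\hve_j$ are residuals and the $W_j$ are standardised values of a detection function of the covariates. For $s>3m/2$ they obtain a distribution free limit. They calculate the power against $\sigma_0+n^{-1/2}\Delta$ and recommend a detection function shaped like $\Delta$. Their model puts no smoothness condition on the scale function. It is therefore natural to ask, for each individual sequence $\sigma_n$, how far one can go beyond their test.

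Their power calculation assumes finite Fisher information, but their Theorem~1 does not. It covers, for instance, gamma errors with shape $3/2$ and errors with a semicircle density. We answer the question for distributions of this kind. Suppose the mass within distance $t$ of the lower endpoint has order $t^p$, with $1\le p<2$. If there is a second such endpoint, let its order be $q\in[p,2)$; otherwise put $q=2$. Define
\begin{equation}\label{loss}
b=n^{-s/(ps+m)},\qquad \ell_\kappa(t)=t^2(b+|t|)^{\kappa-2},
\end{equation}
and
\begin{equation}\label{index}
I_n(\sigma)=\inf_{c,u}\Big\{\|u\|+n\int\ell_p(\sigma-c-u)\,dx+n\int\ell_q(\sigma-c)\,dx\Big\},
\end{equation}
where $c$ is a constant and $\|u\|$ is the H\"older norm of order $s$. Under the assumptions of Section~\ref{full} we prove that detection is impossible if $I_n(\sigma_n)\to0$. For $s>3m/2$ we prove that it is possible, with both error probabilities tending to zero, if $I_n(\sigma_n)\to\infty$. The tests may depend on $\sigma_n$, just as the recommended detection function does.

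The index has two parts. The last term of \eqref{index} measures the distance of $\sigma$ from the constants. The first two terms measure the part of $\sigma$ that is too rough to be attributed to $r$. This part is seen through the sharper edge, so rough heteroskedasticity can be much easier to detect than smooth heteroskedasticity of the same size. The number $b$ is the accuracy with which the border of the data can be located. The losses $\ell_\kappa$ are quadratic below this resolution and have the order $|t|^\kappa$ above it.

Let us compare this with earlier work. Many tests for heteroskedasticity are available; see Dette and Munk (1998), the review in Chown and M\"uller (2018), and Feng and Song (2026) for a recent test with root-$n$ local power. Kotekal and Kundu (2023) find minimax separation rates over H\"older classes of variance functions in a univariate fixed design. Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026) study minimax variance estimation in random designs. These minimax results concern worst cases over classes of variance functions or error distributions. They do not describe individual alternatives under non-regular errors.

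For parametric models, the rate $n^{-1/p}$ at a singularity is classical (Ibragimov and Has'minskii, 1981). Estimation of the regression function at the rate $b$ is treated, in various settings, by Hall and Van Keilegom (2009), M\"uller and Wefelmeyer (2010) and Jirak, Meister and Rei\ss{} (2014). Drees, Neumeyer and Selk (2019) build residual tests on the root-$n$ scale in such models.

The closest results concern functionals of a boundary. Following Korostelev and Tsybakov (1993), Rei\ss{} and Selk (2017) obtain the rate $n^{-(s+1/2)/(s+1)}$ for linear functionals when $m=p=1$ and $s\le1$. Their errors are exponential or, for $s>1/2$, locally close to exponential. Rei\ss{} and Wahl (2019) treat non-linear functionals and tests of a fully specified boundary in the corresponding Poisson model. The same exponent appears in our Example~\ref{smooth} when $m=p=q=1$. In our problem the boundary is unknown under both hypotheses, two edges share one regression function, and the mass near an edge is known only up to constant factors.

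In summary, we obtain matching conditions for arbitrary sequences of scale functions, in any dimension and without logarithmic losses. The lower bound treats the error and covariate distributions as known, and the upper bound treats them as unknown.

Section~\ref{full} states the results for complete data, and Section~\ref{mar} carries them over to missing responses. Section~\ref{examples} evaluates the index in three examples. The proofs are in Section~\ref{aux}, and Section~\ref{end} lists what remains open.

\section{Completely observed data}\label{full}

Write $s=d+\gamma$ with an integer $d\ge0$ and $\gamma\in(0,1]$. With $|x|$ the maximum norm and $D^i$ the partial derivative of total order $|i|_1$, set
$$
\|u\|=\max_{|i|_1\le d}\sup_x|D^iu(x)|+\max_{|i|_1=d}\sup_{x\ne y}\frac{|D^iu(x)-D^iu(y)|}{|x-y|^\gamma}.
$$
We normalise $e$ to have mean zero and lower endpoint $-1$, which only moves a constant factor into $\sigma$. Thus $Z=e+1$ is non-negative and
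$$
Y=r(X)-\sigma(X)+\sigma(X)Z .
$$
Let $\Sigma$ be the set of all measurable functions from $[0,1]^m$ to $[1/2,2]$. Any other compact interval in $(0,\infty)$ would serve as well. The constant $c$ in \eqref{index} ranges over $[1/2,2]$. We fix $L\ge1$, $p\in[1,2)$ and $q\in[p,2]$.

\begin{assumption}\label{AG}
The distribution $G$ of $X$ has a density on $[0,1]^m$ with values in $[1/L,L]$.
\end{assumption}

\begin{assumption}\label{AF}
The distribution $F$ of $e$ satisfies $t^p/L\le P(Z\le t)\le Lt^p$ for $0<t\le1$. If $q<2$, then $Z$ has an upper endpoint $w\le L$, and $t^q/L\le P(Z\ge w-t)\le Lt^q$ for $0<t\le1$. If $q=2$, we require only $E[Z^4]\le L$ in addition.
\end{assumption}

The value $q=2$ thus means that no second edge is assumed. If the upper edge is the sharper one, replace $Y$ by $-Y$. Assumption~\ref{AF} does not require a density. For the lower bound we must exclude further singularities.

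\begin{assumption}\label{Af}
If $q<2$, then $Z$ has a positive, continuously differentiable density $f$ on $(0,w)$, and $t(w-t)f'(t)/f(t)$ is bounded. If $q=2$, then $Z$ has such a density on $(0,\infty)$, the function $tf'(t)/f(t)$ is bounded on $(0,1]$, and $\int_1^\infty t^2f'(t)^2/f(t)\,dt<\infty$.
\end{assumption}

After rescaling, and for large $L$, the beta distribution with parameters $p\le q<2$ satisfies Assumptions \ref{AF} and \ref{Af}. So does the gamma distribution with shape $p$, with $q=2$. Our first result limits the power of all tests.

\begin{theorem}\label{lower}
Let $s>0$, and fix $G$ and $F$ satisfying Assumptions \ref{AG}--\ref{Af}. There is a constant $C$ with the following property. For all $n$ and all $\sigma\in\Sigma$ there is a constant $\sigma_0\in[1/2,2]$ such that every test $\varphi$ satisfies
$$
\sup_{\|r\|\le1}E_{r,\sigma_0}[\varphi]+\sup_{\|r\|\le1}E_{r,\sigma}[1-\varphi]\ \ge\ 1-C\,I_n(\sigma)^{1/2}.
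$$
\end{theorem}

For the converse, let $\mathcal P$ consist of all triples $(r,F,G)$ that satisfy $\|r\|\le L$ and Assumptions \ref{AG} and \ref{AF}. Put
$$
\Risk(\sigma)=\inf_\varphi\Big\{\sup_{\mathcal P}\sup_{\sigma_0\in[1/2,2]}E_{\sigma_0}[\varphi]+\sup_{\mathcal P}E_\sigma[1-\varphi]\Big\}.
$$
The test $\varphi$ may depend on $\sigma,s,p,q$ and $L$, but not on $r,F,G$ or $\sigma_0$.

\begin{theorem}\label{upper}
Let $s>3m/2$, or let $p=q$ and $s>0$. If $\sigma_n\in\Sigma$ and $I_n(\sigma_n)\to\infty$, then $\Risk(\sigma_n)\to0$.
\end{theorem}

\begin{remark}[{\sc the tests}]
Departures much larger than $b$ are found by counting observations near a border. Smaller departures are hidden by the estimation error, and we use two modifications of \eqref{CM}. In the first, the weights are what remains of $\sigma_n$ after a H\"older function has been fitted to it. The second is based on the Laplace transform of
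\begin{equation}\label{cross}
\sum_{j,k}(W_j-W_k)\1[\hve_j+v_k\le t].
\end{equation}
For $v=0$ this is a multiple of \eqref{CM}. Suppose the regression function is fitted on a separate sample and $v_k$ is the error of the fit at $X_k$. Then \eqref{cross} has mean exactly zero under $H_0$, by antisymmetry in $j$ and $k$. Since these errors are unknown, we minimise over $v$. Under the alternative, no $v$ can correct both edges at once.
\end{remark}

\begin{remark}[{\sc comparison with the unmodified process}]
Suppose $tF'(t)$ is bounded. With the true errors and population weights $W$ of mean zero and variance one, the mean of \eqref{CM} equals $n^{1/2}E[W\{F(t/\sigma(X))-F(t/c)\}]$ for every $c$. Its absolute value is at most $C\{n\operatorname{Var}\sigma(X)\}^{1/2}$. Hence no detection function produces a drift against departures of size $o(n^{-1/2})$. Section~\ref{examples} shows that many of these are detectable.
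\end{remark}

\section{Responses missing at random}\label{mar}

Suppose we observe copies of $(X,\delta Y,\delta)$, where the indicator $\delta$ is independent of $Y$ given $X$. The missingness mechanism does not involve $r$ or $\sigma$.

\begin{theorem}
Theorems \ref{lower} and \ref{upper} remain true if $P(\delta=1)\ge1/L$ and Assumption~\ref{AG} is imposed on the distribution $G_1$ of $X$ given $\delta=1$.
\end{theorem}

\begin{proof}
The complete cases follow model \eqref{model} with covariate distribution $G_1$. This is the observation behind the transfer principle of Koul, M\"uller and Schick (2012). With probability tending to one there are at least $n'=\lfloor n/(2L)\rfloor$ of them, and $I_{n'}\asymp I_n$. This gives the upper bound. Conversely, the incomplete data can be simulated from $n$ complete observations with covariate distribution $G_1$, without knowledge of $r$ or $\sigma$. This gives the lower bound.
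\end{proof}

\section{Examples}\label{examples}

Let the assumptions of both theorems hold, and let $\sigma_n=1+\rho\Delta$ with $|\Delta|\le1$ and $0<\rho\le1/2$. We call $\rho_n^*$ the \emph{detection boundary} if $I_n(\sigma_n)\to0$ for $\rho/\rho_n^*\to0$ and $I_n(\sigma_n)\to\infty$ for $\rho/\rho_n^*\to\infty$.

For $1\le\kappa\le2$ and $t>0$, the ratio $\ell_\kappa(t)/t$ is non-decreasing and $\ell_\kappa(t)/t^2$ is non-increasing. In particular, for averages over any set,
\begin{equation}\label{jensen}
\operatorname{ave}|v|\ge t\quad\text{implies}\quad\operatorname{ave}\ell_\kappa(v)\ge\ell_\kappa(t/2).
\end{equation}
The solution of $n\ell_\kappa(\rho)=1$ has the order
$$
\rho_n(\kappa)=n^{-1/2}\max(b,n^{-1/\kappa})^{1-\kappa/2}.
$$
Thus $\rho_n(p)=n^{-(2s+m)/(2ps+2m)}$ and $\rho_n(2)=n^{-1/2}$.

\begin{example}[fixed directions]\label{smooth}
Let $\Delta$ be fixed and not almost everywhere constant. By \eqref{jensen}, $I_n(\sigma_n)\ge n\ell_q(\rho)/C$. With two edges, every such direction is therefore detectable polynomially faster than root-$n$. If $\|\Delta\|<\infty$, the choice $u=\rho\Delta$ shows that the boundary is exactly $\rho_n(q)$. With one edge this is $n^{-1/2}$. If $p=q$, the choice $u=0$ shows that all bounded directions have the boundary $\rho_n(p)$. For $m=1$ and $s=2$ this is $n^{-5/6}$ for uniform errors and $n^{-5/8}$ for semicircle errors.
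\end{example}

\begin{example}[a jump]
For $\Delta(x)=\1[x_1>1/2]$ the boundary is
$$
\min\big\{\rho_n(q),\ \rho_n(p)^{2s/(2s+1)}\big\}.
$$
Smoothing the jump over a width $\lambda$ gives $\|u\|\le C\rho\lambda^{-s}$ and a middle term of at most $Cn\lambda\ell_p(\rho)$ in \eqref{index}. Conversely, let $\|u\|\le K$, and consider segments in the $x_1$-direction that are centred at the jump and have length $\epsilon(\rho/K)^{1/s}$. On each of them $u$ is within $C\epsilon^s\rho$ of a polynomial of degree $d$. A step has positive $L_1$-distance from these polynomials. For small $\epsilon$, \eqref{jensen} bounds the middle term below by $n(\rho/K)^{1/s}\ell_p(\rho)/C$. Solving $n\rho^{1/s}\ell_p(\rho)=1$ gives the claim.

Take gamma errors with shape $3/2$, $m=1$ and $s=4$. A smooth change of scale has boundary $n^{-1/2}$, while a jump has boundary $n^{-4/7}$.
\end{example}

\begin{example}[oscillations]
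For $\Delta(x)=\sin(2\pi k_nx_1)$ with integers $k_n\ge1$, the boundary is
$$
\min\big\{\rho_n(q),\ \max(k_n^{-s},\rho_n(p))\big\}.
$$
For one direction take $u=\rho\Delta$ or $u=0$. For the other, note that a function of bounded norm is within $o(\rho)$ of a polynomial on each period if $\rho k_n^s\to\infty$, and argue as before. Every rate between $\rho_n(p)$ and $\rho_n(q)$ thus occurs.
\end{example}

\section{Technical details}\label{aux}

We first prove the lower bound, and then construct the tests. The letter $C$ denotes constants that may change from line to line, and $|A|$ is the Lebesgue measure of a set $A$. Put $h=1/\lceil b^{-1/s}\rceil$, so that
\begin{equation}\label{balance}
h^s\asymp b,\qquad nh^mb^p\asymp1 .
\end{equation}
We have $\ell_\kappa(t)\asymp\min(b^{\kappa-2}t^2,|t|^\kappa)$. On bounded sets, $t^2\le C\ell_q(t)$ and $\ell_q(t)\le C\ell_p(t)$.

\subsection{The lower bound}

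We reveal roughly how close each error is to an edge. This turns the data into regular observations of unequal precision. We then shift a smooth prior for $r$ so that it absorbs the alternative at the most precise observations. Shifting a smooth prior is the idea behind the van Trees inequality (Gill and Levit, 1995). Here the shift depends on the design and on the revealed information.

\begin{lemma}\label{labels}
Under Assumptions \ref{AF} and \ref{Af} there is an integer-valued label $\Lambda$, defined jointly with $Z$, with $\Lambda\le0$ if $q=2$ and with the following properties. Let $\tau=\exp(-|\Lambda|)$, and let $t_\Lambda$ equal $0$ for $\Lambda\le0$ and $w$ for $\Lambda>0$. Then
\begin{equation}\label{tau}
P(\tau\le t,\Lambda\le0)\le Ct^p,\qquad P(\tau\le t,\Lambda>0)\le Ct^q .
\end{equation}
Given $\Lambda$, the Hellinger distance between the laws of $cZ$ and $y+c'Z$, for $c,c'\in[1/2,2]$, is at most $C|c'-c|+C|y+(c'-c)t_\Lambda|/\tau$.
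\end{lemma}

\begin{proof}
Let $\chi(t)=\cos(\pi t/2)\1[|t|\le1]$. If $q<2$, put $\chi_k(t)=\chi(\log\{t/(w-t)\}-k)$ for $k\in\mathbb Z$. If $q=2$, put $\chi_k(t)=\chi(\min(\log t,0)-k)$ for $k\le0$. In both cases $\sum_k\chi_k^2=1$, and we set $P(\Lambda=k\mid Z)=\chi_k(Z)^2$. Let $\phi_k$ be the square root of the density of $Z$ given $\Lambda=k$.

Leave aside the label $k=0$ for $q=2$. The support of $\chi_k$ is an interval whose length, and whose distance from $t_k$, have the order $\exp(-|k|)$. This gives \eqref{tau}. On that interval $|\chi_k'|+|f'/f|\le C\exp(|k|)$, so $f$ varies by a bounded factor. Hence
$$
\int\phi_k'(t)^2\,dt\le C\exp(2|k|),\qquad\int(t-t_k)^2\phi_k'(t)^2\,dt\le C .
$$
For the remaining label these bounds follow directly from Assumption~\ref{Af}. They control the $L_2$-derivatives of the root density under translation and under rescaling about $t_k$. Integrating these derivatives gives the last statement.
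\end{proof}

Let $\vartheta$ be a smooth function with values in $[0,1]$ that equals one on $[-1/2,1/2]^m$ and vanishes outside $[-1,1]^m$. For a bounded array $\xi$ define
$$
r_\xi(x)=\epsilon b\sum_{y\in\{0,\dots,1/h\}^m}\vartheta(x/h-y)\sum_{i\in\mathbb N_0^m}\xi_{y,i}\Big(\frac{x/h-y}{2}\Big)^i .
$$
The power series and their derivatives converge uniformly. We can therefore fix $\epsilon>0$, independently of $n$, so that $\|r_\xi\|\le1/2$ whenever all $|\xi_{y,i}|\le1$. Under the prior, the $\xi_{y,i}$ are independent with density $\chi^2$. Shifting $\xi$ by a finitely supported array $\theta$ moves the prior by at most $C|\theta|_2$ in Hellinger distance.

\begin{lemma}\label{interp}
For each $j$ with $\tau_j\le b$ there is a finitely supported array $\theta_j$, depending only on the covariates and labels, such that the vectors
$$
V_j=\Big(\theta_j,\ \Big(\frac{\1[k=j]-r_{\theta_j}(X_k)}{\tau_k}\Big)_{k\le n}\Big)
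$$
have the following properties. They are orthogonal for indices $j,j'$ with $|X_j-X_{j'}|>3h$. If $\nu_j$ counts the indices $k$ with $\tau_k\le b$ and $|X_k-X_j|\le3h$, then
$$
E\big[\nu_j|V_j|_2^2\,\big|\,X_j,\Lambda_j\big]\le Cb^{-2}(b/\tau_j)^{2/3}.
$$
\end{lemma}

\begin{proof}
Let $hy$ be a grid point nearest to $X_j$. Call $k\ne j$ a neighbour if $|X_k-X_j|\le3h$, and put
$$
D_k=\max\{|X_k-X_j|/(3h),\ \tau_k/b\}.
$$
Let $\mathcal K$ be the set of neighbours for which the first entry attains the maximum. For $k\in\mathcal K$, choose a coordinate in which $X_k$ and $X_j$ differ most, and take the affine function of this coordinate that equals one at $X_j$ and zero at $X_k$. In the variable $(x/h-y)/2$ its coefficients have absolute sum at most $2/D_k$.

The product of these functions and $\vartheta(x/h-y)$ has the form $r_\theta$. The absolute sum of coefficients is submultiplicative, so both $\epsilon b|\theta|_2$ and $\sup|r_\theta|$ are at most $\prod_{k\in\mathcal K}(2/D_k)$. For the other neighbours we have $\tau_k=bD_k$. The choice $\theta_j=\theta$ therefore gives
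$$
|V_j|_2^2\le Cb^{-2}\Pi,\qquad \Pi=\prod_{\text{neighbours }k}(1+4D_k^{-2}).
$$
The choice $\theta_j=0$ gives $|V_j|_2^2=\tau_j^{-2}$. Taking the better of the two, we obtain
$$
|V_j|_2^2\le Cb^{-2}\,\Pi^{2/3}(b/\tau_j)^{2/3}.
$$
Orthogonality holds because $\theta_j$ involves only the grid point $hy$ and $r_{\theta_j}$ vanishes at distances greater than $3h/2$ from $X_j$.

Since $\nu_j\le2^{\nu_j-1}$, the variable $\nu_j\Pi^{2/3}$ is bounded by a product over $k\ne j$ of conditionally independent factors. The factor is $1$ for a non-neighbour, $CD_k^{-4/3}$ for a neighbour with $\tau_k\le b$, and $1+4b^2/\tau_k^2$ for any other neighbour. By \eqref{tau},
$$
P(D_k\le t\mid X_j)\le Ch^mb^pt^{m+p}\quad(t\le1),\qquad E\big[\tau_k^{-2}\1[\tau_k>b]\big]\le Cb^{p-2}.
$$
As $m+p>4/3$, each factor has mean at most $1+Ch^mb^p$. By \eqref{balance}, the mean of the product is bounded.
\end{proof}

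\begin{proof}[Proof of Theorem \ref{lower}]
We may assume $0<I_n(\sigma)\le1/4$. Choose $c$ and $u$ for which the expression in \eqref{index} is at most $2I_n(\sigma)$. Under the null hypothesis use $\sigma_0=c$ and $r=r_\xi$. Under the alternative use $r=r_\xi+u$. Both regression functions have norm at most one.

The covariates and labels have the same law under the two hypotheses, and we condition on them. The displacement of observation $j$ that appears in Lemma~\ref{labels} is
$$
\zeta_j=-(\sigma-c-u)(X_j)+(\sigma(X_j)-c)\,t_{\Lambda_j}.
$$
Let $\mathcal J=\{j:\tau_j\le b,\ |\zeta_j|\le b\}$ and $\theta=\sum_{j\in\mathcal J}\zeta_j\theta_j$. Compare the law of $(\xi,Y_1,\dots,Y_n)$ under the null hypothesis with the law of $(\xi+\theta,Y_1,\dots,Y_n)$ under the alternative. Given the first component, the responses are independent, with displacements $\zeta_k-r_\theta(X_k)$. The squared Hellinger distance is therefore at most a constant times
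$$
|\theta|_2^2+\sum_k\min\Big\{1,\frac{(\zeta_k-r_\theta(X_k))^2}{\tau_k^2}\Big\}+\sum_k(\sigma(X_k)-c)^2 .
$$
The first two terms together are bounded by twice
$$
\Big|\sum_{j\in\mathcal J}\zeta_jV_j\Big|_2^2+\sum_{j\notin\mathcal J}\min(1,\zeta_j^2/\tau_j^2)
\le\sum_{j\in\mathcal J}\zeta_j^2\nu_j|V_j|_2^2+\sum_{j\notin\mathcal J}\min(1,\zeta_j^2/\tau_j^2).
$$

Fix $X_j$, and consider either the event $\Lambda_j\le0$, with $\kappa=p$, or the event $\Lambda_j>0$, with $\kappa=q<2$. On each event $\zeta_j$ is a constant $\zeta$. By \eqref{tau} and Lemma~\ref{interp}, the event contributes at most $C\zeta^2b^{\kappa-2}$ to the mean of the $j$th summand if $|\zeta|\le b$, and at most $C|\zeta|^\kappa$ otherwise. In both cases this is at most $C\ell_\kappa(\zeta)$. The expected squared Hellinger distance is thus bounded by
$$
Cn\int\{\ell_p(\sigma-c-u)+\ell_q(\sigma-c)\}\,dx\le CI_n(\sigma).
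$$
Hence the two mixture distributions of the data are within $CI_n(\sigma)^{1/2}$ in total variation.
\end{proof}

\subsection{Boundary fits and counting tests}

We now assume the conditions of Theorem~\ref{upper} on $s$. We split the data into three subsamples of size $\lfloor n/3\rfloor$. All statements in probability are uniform over $\mathcal P$ and $\sigma_0$. Polynomials have degree at most $d$, and we use freely that all norms on them are equivalent once a cube is rescaled to unit size.

The estimator in the next lemma is of the type used by Hall and Van Keilegom (2009), Jirak et al.\ (2014) and Drees et al.\ (2019).

\begin{lemma}\label{fit}
Let $\epsilon_0>0$ be small enough, depending on $d$ and $m$, and let $\Omega\subset[0,1]^m$ satisfy $|\Omega^c|\le\epsilon_0h^m$. Suppose $Y=g(X)+\eta(X)+\sigma(X)Z$, where $\sigma\in\Sigma$, $\|g\|\le K$, and $|\eta|\le Kb$ on $\Omega$. Consider $O(n)$ cubes $Q\subset[0,1]^m$ of side $\lambda\ge h$. There are polynomials $\hat P_Q$, uniformly bounded on $Q$ and computed from the observations of the first subsample in $Q\cap\Omega$, such that
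$$
E\exp\big\{\textstyle\sup_Q|\hat P_Q-g|/(C\lambda^s)\big\}\le2 .
$$
The expectation is conditional on the covariates, and the bound holds for all $Q$ on an event of probability tending to one.
\end{lemma}

\begin{proof}
Lowering a Taylor polynomial of $g$ gives $P_0$ with $P_0\le g+\eta\le P_0+C\lambda^s$ on $Q\cap\Omega$. Let $\hat P_Q$ maximise $\int_QP$ among the polynomials that lie below the data and are bounded on $Q$ by a constant large enough to admit $P_0$. Then $P=\hat P_Q-P_0$ has a non-negative integral, so $\sup_Q|P|\le C_1\sup_QP$.

Divide $Q$ into $J^m$ equal cubes. If each of them contains an observation with $X_j\in\Omega$ and $Z_j\le t$, then
$$
\sup\nolimits_QP\le C\lambda^s+2t+C_2J^{-1}\sup\nolimits_Q|P| .
$$
The constants $C_1$ and $C_2$ depend only on $d$ and $m$. For $J\ge2C_1C_2$ we get $\sup_Q|P|\le C(\lambda^s+t)$.

Let $\epsilon_0\le J^{-m}/2$. Since $nh^m$ grows like a power of $n$, with probability tending to one all the small cubes contain at least $n\lambda^m/C$ design points in $\Omega$. Take $t=x\lambda^s$ with $1\le x\le\lambda^{-s}$. The condition above then fails with probability at most $J^m\exp(-n\lambda^mt^p/C)\le J^m\exp(-x/C)$. For larger $x$ the bound on $P$ holds trivially. Integrating this tail proves the lemma.
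\end{proof}

Expectations involving these fits are from now on conditional on the covariates, on the event of Lemma~\ref{fit}. The next test chooses between two candidate boundaries, in the spirit of the Scheff\'e selection rule (Devroye and Lugosi, 2001). We number the null hypothesis $0$ and the alternative $1$.

\begin{lemma}\label{count}
Let $g$ be the true lower boundary of $Y$ given $X$ and $\kappa=p$, or let $g$ be the true upper boundary and $\kappa=q<2$. Let $\omega=\omega_n$ take values in $[0,1]$, and let $M_n\to\infty$. Suppose $\hat g_0$ and $\hat g_1$ are uniformly bounded, are computed from the first two subsamples, and satisfy
$$
n\int\omega|\hat g_0-\hat g_1|^\kappa\ge M_n,\qquad n\int\omega|\hat g_i-g|^\kappa=o_p(M_n)\ \text{ under hypothesis } i.
$$
Then $\Risk(\sigma_n)\to0$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat the lower boundary. Choose $k\in\{0,1\}$ such that the set $D=\{\hat g_k<\hat g_{1-k}\}$ satisfies $\hat M=n\int_D\omega|\hat g_0-\hat g_1|^\kappa\ge M_n/2$. With $\bar g=(\hat g_0+\hat g_1)/2$, form
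$$
T=\sum_j\omega(X_j)\1[X_j\in D,\ Y_j\le\bar g(X_j)]
$$
from the third subsample. Given the other two, its mean has the exact order $n\int_D\omega(\bar g-g)_+^\kappa$, and its variance does not exceed its mean. If hypothesis $k$ is true, the mean is at least $\hat M/C$ with probability tending to one. Otherwise it is $o_p(M_n)$, because $\bar g<\hat g_{1-k}$ on $D$. Decide for $k$ exactly when $T>\hat M/(2C)$.
\end{proof}

We choose $\omega$ as follows. Let $P_Q$ be a best polynomial approximation to $\sigma_n$ in $L_\kappa(Q)$, let $A\subset Q$, and put $\omega=(\1_A+\1_Q|A|/|Q|)/2$. For every polynomial $P$,
\begin{equation}\label{weight}
\int\omega=|A|,\qquad\int_A|\sigma_n-P_Q|^\kappa\le C\int\omega|\sigma_n-P|^\kappa .
\end{equation}
This follows from the triangle inequality and
$$
\sup\nolimits_Q|P-P_Q|^\kappa\le\frac{C}{|Q|}\int_Q|P-P_Q|^\kappa\le\frac{C2^\kappa}{|Q|}\int_Q|\sigma_n-P|^\kappa .
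$$
The same argument applies to any set $Q$ of positive measure if polynomials are replaced by constants.

\subsection{Reduction to small departures}

Call a sequence $\sigma_n$, indexed by an infinite set of integers, \emph{undetectable} if $\inf_n\Risk(\sigma_n)>0$. Subsequences inherit this property. We will show that, for an undetectable sequence, both
$$
J_1=\inf_u\Big\{\|u\|+n\int\ell_p(\sigma_n-u)\Big\}\quad\text{and}\quad J_2=\inf_cn\int\ell_q(\sigma_n-c)
$$
are bounded.

A \emph{cell} is a cube of side $2h$ in $[0,1]^m$ with vertices in $h\mathbb Z^m$. The cells fall into $2^m$ families of non-overlapping cubes. Let $(\chi_Q)$ be a smooth partition of unity on $[0,1]^m$ with $\chi_Q$ supported in the cell $Q$ and $|D^i\chi_Q|\le C_ih^{-|i|_1}$. Write $\|u\|_h$ for the H\"older norm of $x\mapsto u(hx)/b$, and $\|u\|_{h,Q}$ for this norm restricted to $hx\in Q$. Two points at distance at most $h$ lie in a common cell. Hence
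\begin{equation}\label{local}
\sup|u|\le b\|u\|_h,\qquad\|u\|\le C\|u\|_h,\qquad\|u\|_h\le C\max_Q\|u\|_{h,Q}.
\end{equation}

\begin{lemma}\label{reduce}
If $\sigma_n$ is undetectable, there are a constant $K$, decompositions $\sigma_n=\so+\eta$ and sets $\Omega$ with
$$
\|\so\|\le K,\qquad\sup\nolimits_\Omega|\eta|\le Kb,\qquad n\int_{\Omega^c}|\eta|^p\le K,\qquad|\Omega^c|\le\epsilon_0h^m .
$$
\end{lemma}

\begin{proof}
Let $P_Q$ be a best approximation to $\sigma_n$ in $L_p(Q)$. Consider non-overlapping cubes $Q$ of a common side $\lambda\ge h$, subsets $A_Q\subset Q$, and $M=n\sum_Q\int_{A_Q}|\sigma_n-P_Q|^p$. We claim that no subsequence satisfies
\begin{equation}\label{no}
M\to\infty\quad\text{and}\quad n\lambda^{sp}\sum\nolimits_Q|A_Q|=o(M).
\end{equation}
To see this, let $\hat g_0$ be the cube-wise fit of Lemma~\ref{fit} to $Y$. Let $\hat g_1$ be the fit to $Y+\sigma_n(X)$, minus $\sigma_n$. Under its own hypothesis, each estimates the lower boundary with $p$th moment of error $O(\lambda^{sp})$. On each cube, $\hat g_0-\hat g_1$ equals $\sigma_n$ minus a polynomial. Thus \eqref{no}, \eqref{weight} and Lemma~\ref{count} would give a consistent test.

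We apply the claim twice: to a single cube with $A_Q=Q$, and to each family of cells with $A_Q=\{x\in Q:|\sigma_n-P_Q|>K_nb\}$ and $K_n\to\infty$. It follows that, for some constant $K_0$,
\begin{gather}
\frac1{|Q|}\int_Q|\sigma_n-P_Q|^p\le K_0\lambda^{sp}\quad\text{for all cubes of side }\lambda\ge h,\label{camp}\\
n\sum_{\text{cells }Q}\int_Q|\sigma_n-P_Q|^p\,\1[|\sigma_n-P_Q|>K_0b]\le K_0 .\label{spike}
\end{gather}
Put $\so=\sum_Q\chi_QP_Q$, $\eta=\sigma_n-\so$ and $\Omega=\{|\eta|\le Kb\}$. For large $K$, the last three assertions follow from \eqref{spike} and \eqref{balance}.

The first assertion follows by the argument of Campanato (1964). Suppose $Q\subset Q'$, where $Q$ has side $\lambda\ge h$ and $Q'$ has side at most $4\lambda$. Then \eqref{camp} gives $|D^i(P_Q-P_{Q'})|\le C\lambda^{s-|i|_1}$ on $Q'$. Applying this to overlapping cells shows $\|\so-P_Q\|_{h,Q}\le C$ for each cell. This settles the H\"older condition at distances up to $h$.

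Now let $Q'$ be any cube of side $\lambda$ that contains the cell $Q$. Summing along a chain of doubling cubes gives $|D^i(\so-P_{Q'})|\le C\lambda^{s-|i|_1}$ on $Q$, for $|i|_1\le d$. The choice $Q'=[0,1]^m$ bounds the derivatives of $\so$. For $|x-y|>h$, take $Q'$ of side at most $C|x-y|$ that contains cells around $x$ and $y$. The derivatives of $P_{Q'}$ of order $d$ are constant, so the H\"older condition follows.
\end{proof}

In the rest of the section we discard observations outside $\Omega$. We put $\hat g=\sum_Q\chi_Q\hat P_Q$, with the fits of Lemma~\ref{fit} on the cells. Let $g^\circ=r-\sigma_0$ under $H_0$ and $g^\circ=r-\so$ under $H_a$, and let $a^\circ=g^\circ-\hat g$. On a cell, $g^\circ-\hat P_Q$ is a Taylor remainder plus a polynomial. Lemma~\ref{fit} therefore gives
\begin{equation}\label{moments}
\max_QE\|a^\circ\|_{h,Q}^k\le C_k,\qquad k\ge1 .
\end{equation}
In the second and third subsamples, the residuals $\hve_j=Y_j-\hat g(X_j)$ satisfy
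\begin{equation}\label{res}
\hve_j=a_j+\varsigma_jZ_j,\qquad E\exp\{|a_j|/(Cb)\}\le2 .
\end{equation}
Here $\varsigma_j$ is the true scale at $X_j$, and $a_j$ equals $a^\circ(X_j)$ under $H_0$ and $(a^\circ-\eta)(X_j)$ under $H_a$.

\subsection{The distance from the constants}

We need to undo a convolution with an unknown edge distribution, with only a constant loss. The following lemma does this by a classical subharmonicity argument.

\begin{lemma}\label{divide}
Let $\phi$ be analytic for $\re z>0$, with $|\phi(z)|\le C_0$ for $\re z\ge1$ and $|\phi(4)|\ge1/C_0$. There are constants $\tau_0$ and $C$, depending only on $C_0$, such that $\psi(u)=u\exp\{-u^2/(2\tau_0^2)\}$ has the following property. If a finite sum $H(z)=\sum_i\alpha_i\exp(zu_i)$ with real $u_i$ satisfies $|H(z)\phi(z)|\le\epsilon|z|$ for $1\le\re z\le3$, then $|\sum_i\alpha_i\psi(u_i)|\le C\epsilon$.
\end{lemma}

\begin{proof}
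Fix $x\in[1,3]$. The function $\log|\phi|$ is subharmonic and bounded above for $\re z\ge x$. Its value at $4$ is therefore at most its Poisson integral over the line $\re z=x$. This gives
$$
\int\frac{\log^-|\phi(x+\mathrm iy)|}{1+y^2}\,dy\le C .
$$
Integrating over $x$, we see that $\log^-|\phi|$ has average at most $C(1+y^2)$ over the unit disc centred at $2+\mathrm iy$. Subharmonicity of $\log|H|$ on this disc yields $|H(2+\mathrm iy)|\le\epsilon\exp\{C_1(1+y^2)\}$. Finally, with $z=2+\mathrm iy$,
$$
\int zH(z)\exp(\tau_0^2z^2/2)\,dy=-\sqrt{2\pi}\,\tau_0^{-3}\sum_i\alpha_i\psi(u_i).
$$
It remains to take $\tau_0^2=2C_1+2$.
\end{proof}

\begin{lemma}\label{J2}
If $\sigma_n$ is undetectable, then $J_2$ is bounded.
\end{lemma}

\begin{proof}
Suppose $J_2\to\infty$ along a subsequence. We construct tests that contradict undetectability.

\emph{Step 1: the case $q=2$.} Here $s>3m/2$, and we need not discard any observations. From the first subsample, let $\hat r$ be the piecewise polynomial least squares estimator on cubes of side $\lambda\asymp n^{-1/(2s+m)}$, truncated to $[-L,L]$. With probability tending to one, the underlying smoother reproduces polynomials and has $O(n\lambda^m)$ weights of size $O(1/(n\lambda^m))$. Hence $E(\hat r(x)-r(x))^4\le C\lambda^{4s}=o(1/n)$.

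In the third subsample, let $W_j$ be $\sigma_n^2(X_j)$ minus its sample mean, and let $S=\sum_jW_j^2$. Then $S$ is at least half the sum of $(W_j-W_k)^2$ over disjoint pairs. These terms are independent and bounded, and their total mean is at least $J_2/C$. Thus $S\to\infty$ in probability. Given the covariates and $\hat r$, the statistic $\sum_jW_j(Y_j-\hat r(X_j))^2$ has variance at most $CS$. Its mean is $o_p(S^{1/2})$ under $H_0$ and $E[e^2]S+o_p(S^{1/2})$ under $H_a$. Since $E[e^2]\ge1/C$, this gives a consistent test.

\emph{Step 2: estimating the width.} From now on $q<2$. Put $b'=\max(b,n^{-1/q})$ and $k=\lceil nb^q\rceil\le2nb'^q$. In the second subsample, let $\hat w_0$ and $\hat w_1$ be the $k$th largest values of $\hve_j$ and of $\hve_j/\sigma_n(X_j)$, truncated to $[1/2,2L]$. Then
\begin{equation}\label{width}
\hat w_0=\sigma_0w+O_p(b')\ \text{ under }H_0,\qquad\hat w_1=w+O_p(b')\ \text{ under }H_a .
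\end{equation}
Indeed, by \eqref{res} the expected number of values that exceed the target by $tb'$ is at most $Ck\exp(-t/C)$. For large $t$, with high probability at least half of the $|a_j|$ are below $tb'/4$. The number of values above the target minus $tb'$ is then a sum of conditionally independent indicators with total mean at least $t^qk/C$. These two facts prove \eqref{width}.

\emph{Step 3: large departures.} Let $c$ be a best constant approximation to $\sigma_n$ in $L_q(\Omega)$. We claim that, for some constant $K_1$,
\begin{equation}\label{big}
n\int_\Omega|\sigma_n-c|^q\,\1[|\sigma_n-c|>K_1b']\le K_1 .
\end{equation}
Otherwise, along a subsequence, there are $K_n\to\infty$ such that $A=\{x\in\Omega:|\sigma_n-c|>K_nb'\}$ satisfies $M=n\int_A|\sigma_n-c|^q\to\infty$. Take $\omega$ from \eqref{weight} with $Q=\Omega$. As candidates for the upper boundary use $\hat g+\hat w_0$ and $\hat g+\hat w_1\sigma_n$. In the sense of Lemma~\ref{count}, their separation is at least $M/C$ and their errors are $O_p(n|A|b'^q)=o_p(M)$. That lemma gives a consistent test, which proves \eqref{big}.

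On a cell $Q$, the function $\so$ is within $Cb$ of a polynomial. For small $\epsilon_0$, \eqref{big} and \eqref{balance} therefore give
$$
\sup\nolimits_Q|\so-c|^q\le Cb^q+Ch^{-m}\int_{Q\cap\Omega}|\sigma_n-c|^q\le\frac{C}{nh^m}.
$$
Let $\Omega'=\{x\in\Omega:|\sigma_n-c|\le K_1b'\}$. Together with Lemma~\ref{reduce} and \eqref{big}, the last display shows that $n\int_{(\Omega')^c}(|\sigma_n-c|+b')^q\le C$. With $c'$ the average of $\sigma_n$ over $\Omega'$, it follows that $n\int_{\Omega'}\ell_q(\sigma_n-c')\to\infty$. This forces $nb'^q\to\infty$. Hence $b'=b$ eventually, $|\Omega'|\to1$, and
\begin{equation}\label{small}
nb^{q-2}\int_{\Omega'}(\sigma_n-c')^2\to\infty,\qquad\sup\nolimits_{\Omega'}|\sigma_n-c'|\le Cb .
\end{equation}

\emph{Step 4: the test for small departures.} In the last two subsamples keep only the observations in $\Omega'$, and recompute $\hat w_0$. Let $N$ be the number that remain in the third. For these write $\sigma_n(X_j)=\bar\sigma+\hat\rho W_j$, where $\hat\rho\ge0$, $\sum_jW_j=0$ and $\sum_jW_j^2=N$. Pairing observations as in Step~1, now with terms bounded by $Cb^2$, we obtain from \eqref{small} that
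\begin{equation}\label{signal}
nb^{q-2}\hat\rho^2\to\infty\ \text{ in probability},\qquad\max_j\hat\rho|W_j|\le Cb .
\end{equation}
The true scales are $\varsigma_j=\varsigma+\rho W_j$, where $(\varsigma,\rho)$ equals $(\sigma_0,0)$ under $H_0$ and $(\bar\sigma,\hat\rho)$ under $H_a$. Put $t_-=\hat t_-=0$, $t_+=\varsigma w$ and $\hat t_+=\hat w_0$. Since $|\rho W_jZ_j|\le Cb$, the argument of Step~2 gives $\hat t_+=t_++O_p(b)$ under both hypotheses.

Fix $\epsilon>0$. Let $b_1$ be a large constant multiple of $b$, and set
$$
\mathcal V=\Big\{v\in\R^N:\ \frac1N\sum_k(1+W_k^2)\exp(|v_k|/b_1)\le4\Big\}.
$$
By \eqref{res} and Markov's inequality, we can choose the multiple so that $\max_j\hat\rho|W_j|w\le b_1$ and the event
$$
\mathcal E=\{a\in\mathcal V,\ |\hat t_+-t_+|\le b_1,\ N\ge n/4\}
$$
has probability at least $1-\epsilon-o(1)$. Let $B=Mb_1$, with a constant $M\ge8$ chosen below, and let $\kappa_-=p$ and $\kappa_+=q$. Define
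\begin{gather*}
\mathcal L_\pm(z;v,t)=\frac1{N^2}\sum_{j,k}(W_j-W_k)\exp\{\pm z(\hve_j+v_k-t)/B\},\\
T(v)=\max_\pm\ \sup_{1\le\re z\le3}\ (nB^{-\kappa_\pm})^{1/2}\,\big|\mathcal L_\pm(z;v,\hat t_\pm)/z\big| .
\end{gather*}
We reject if $\inf_{v\in\mathcal V}T(v)>1/\epsilon$.

\emph{Step 5: its error probabilities.} Condition on the first two subsamples and on all covariates, and assume $\mathcal E$. Replacing $\hat t_\pm$ by $t_\pm$ changes $T(v)$ by a factor of at most $\exp(3)$.

Put $U_-=Z$, $U_+=w-Z$ and $\phi_\pm(z)=B^{-\kappa_\pm}E\exp(-z\varsigma U_\pm/B)$. By Assumption~\ref{AF}, $\phi_\pm$ and $\phi_\pm'$ are bounded for $\re z\ge1/4$, and $\phi_\pm(4)\ge1/C$. These constants do not depend on $B\le1$. Let
$$
u_{jk}^-=(a_j+v_k)/B,\qquad u_{jk}^+=u_{jk}^-+\rho wW_j/B,\qquad H_\pm(z)=\frac1{N^2}\sum_{j,k}(W_j-W_k)\exp(\pm zu_{jk}^\pm).
$$
For fixed $v$, the $(j,k)$th exponential in $\mathcal L_\pm(z;v,t_\pm)$ has mean $B^{\kappa_\pm}\exp(\pm zu_{jk}^\pm)\phi_\pm(z\varsigma_j/\varsigma)$. Also $|\phi_\pm(z\varsigma_j/\varsigma)-\phi_\pm(z)|\le C\rho|W_j||z|$. For $v\in\mathcal V$ and $1\le\re z\le3$, the mean of $\mathcal L_\pm$ is therefore within $CB^{\kappa_\pm}\rho|z|$ of $B^{\kappa_\pm}H_\pm\phi_\pm$.

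To bound the fluctuation, let $R_j=\pm(\hve_j-t_\pm)/B$, let $\omega_j$ stand for either $1$ or $W_j$, and put
$$
\mathbb G(t)=\frac1N\sum_j\omega_j\{\1[R_j>t]-P(R_j>t)\}.
$$
Integration by parts and the Cauchy--Schwarz inequality give, on the strip,
$$
\Big|\frac1N\sum_j\omega_j\{\exp(zR_j)-E\exp(zR_j)\}\Big|^2\le C|z|^2\int\mathbb G(t)^2\{\exp(t)+\exp(8t)\}\,dt .
$$
The integral has mean at most $N^{-2}\sum_j\omega_j^2E[\exp(R_j)+\exp(8R_j)]$, which is at most $CB^{\kappa_\pm}/n$ because $a\in\mathcal V$. In $\mathcal L_\pm$ these two averages over $j$ are multiplied by averages over $k$ that are bounded on $\mathcal V$. Hence there is a random variable $\Xi$ with $E\Xi^2\le C$ such that, simultaneously for all $v\in\mathcal V$ and all $z$ in the strip,
\begin{equation}\label{expand}
\big|B^{-\kappa_\pm}\mathcal L_\pm(z;v,t_\pm)-H_\pm(z)\phi_\pm(z)\big|\le|z|\big\{\Xi\,(nB^{\kappa_\pm})^{-1/2}+C\rho\big\}.
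\end{equation}

Under $H_0$ take $v=a$. Then $\rho=0$ and $H_\pm=0$ by antisymmetry, so $T(a)\le C\Xi$. The level is at most $C\epsilon+o(1)$, with $C$ independent of $\epsilon$.

Under $H_a$, apply Lemma~\ref{divide} at both edges, with a common function $\psi$. Since $\psi$ is odd and $p\le q$, \eqref{expand} gives, for every $v\in\mathcal V$,
$$
\Big|\frac1{N^2}\sum_{j,k}(W_j-W_k)\{\psi(u_{jk}^+)-\psi(u_{jk}^-)\}\Big|\le C\{T(v)+\Xi\}(nB^q)^{-1/2}+C\hat\rho .
$$
We have $|\psi'(u)-1|\le C|u|$ and $N^{-2}\sum_{j,k}(W_j-W_k)W_j=1$. By the mean value theorem and $a,v\in\mathcal V$, the left-hand side is at least $(\hat\rho w/B)(1-C/M)$. Fix $M\ge2C$. As $w>1$ and $B\to0$, we conclude that
$$
\inf_{v\in\mathcal V}T(v)+\Xi\ge(nB^{q-2})^{1/2}\hat\rho/C .
$$
The right-hand side diverges by \eqref{signal}. Thus $\limsup\Risk(\sigma_n)\le C\epsilon$ along the subsequence. Since $\epsilon$ was arbitrary, this is a contradiction.
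\end{proof}

\subsection{The distance from the H\"older ball}

It remains to treat a rough part $\eta$ of size $O(b)$. The error of the boundary fit is at least as large, but it is smooth, and so are smooth functions of it. Weights from which a H\"older function has been removed are insensitive to such errors.

\begin{lemma}\label{J1}
If $s>3m/2$ and $\sigma_n$ is undetectable, then $J_1$ is bounded.
\end{lemma}

\begin{proof}
Suppose $J_1\to\infty$ along a subsequence. By Lemma~\ref{J2}, $\int(\sigma_n-c)^2\to0$ for suitable $c=c_n\in[1/2,2]$. Since $\int|\eta|\to0$ and $\|\so\|\le K$, also $\sup|\so-c|\to0$.

\emph{Step 1: the weights.} At the design points of the third subsample in $\Omega$, let $u^*$ be a least squares fit to $\eta$ from the convex set $\{t+u:t\in\R,\ \|u\|_h\le K'\}$. The constant $K'$ is chosen below. Put
$$
W_j=(\eta-u^*)(X_j),\qquad S=\sum_jW_j^2,\qquad D=\sup_{\|u\|_h\le1}\sum_jW_ju(X_j).
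$$
The optimality conditions for the fit give
\begin{equation}\label{foc}
\sum_jW_j=0,\qquad\sum_jW_j\eta(X_j)=S+K'D .
\end{equation}
The first identity shows that $u^*$ belongs to $\mathcal U=\{u:\|u\|_h\le K+2K'\}$. We claim that
\begin{equation}\label{S}
b^{p-2}S\to\infty\quad\text{in probability}.
\end{equation}

For $u\in\mathcal U$, insert $\so+u$ in the definition of $J_1$. By Lemma~\ref{reduce} and \eqref{local},
$$
nb^{p-2}\int_\Omega(\eta-u)^2\ge J_1-C .
$$
The terms $(\eta-u)^2(X_j)$ are bounded by $Cb^2$. By Chernoff's inequality, for large $n$ their sum falls below half its mean with probability at most $\exp(-b^{-p})$.

A H\"older ball has a $t$-net in the supremum norm with at most $\exp(Ct^{-m/s})$ elements (van der Vaart and Wellner, 1996, Theorem 2.7.1). Take such a net in $\mathcal U$, with $t=n^{-1/2}b^{1-p/2}=b^{1+m/(2s)}$. Since $m/s<2/3$, we have $t^{-m/s}\le b^{-8/9}=o(b^{-p})$. A union bound over the net shows that, with probability tending to one,
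$$
S^{1/2}\ge b^{1-p/2}\big(J_1^{1/2}/C-1\big).
$$
This proves \eqref{S}.

\emph{Step 2: the statistic.} Let $\Psi$ be smooth and non-increasing, constant on $(-\infty,-1]$ and zero on $[2,\infty)$, with $\Psi'\le-1$ on $[0,1]$. With $B=Mb$ for a constant $M\ge1$, set
$$
T=B^{1-p}\sum_jW_j\Psi(\hve_j/B),\qquad\mu(t,\varsigma)=B^{-p}E\Psi(t+\varsigma Z/B).
$$
By Assumption~\ref{AF}, each partial derivative of $\mu$ is bounded by a polynomial in $|t|$, uniformly in $B\le1$ and $\varsigma\in[1/4,4]$. Moreover $\beta=-\partial_t\mu(0,c)$ lies in an interval $[\beta_0,C]$ with $\beta_0>0$, which does not depend on $M$. We can write
$$
\mu(t,c+y)=\mu(0,c)-\beta t+\Theta(t,y),\qquad\Theta(t,y)=t^2\Theta_1(t)+y\Theta_2(t,y),
$$
where $\Theta_1$, $\Theta_2$ and their derivatives are polynomially bounded in the same sense.

\emph{Step 3: its mean.} We condition on all covariates. In this step $C$ does not depend on $K'$ or $M$, and $C'$ may depend on $K'$ but not on $M$. Under $H_a$, \eqref{foc} gives
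$$
ET=\beta(S+K'D)-\beta\sum_jW_jEa^\circ(X_j)+\sum_jW_j\,BE\Theta\Big(\frac{a^\circ-\eta}{B},\ \so+\eta-c\Big)(X_j).
$$
By \eqref{moments} and \eqref{local}, the second term is at most $CD$ in absolute value.

In the third term replace $\eta$ by $u^*$ in both arguments. At $X_j$ these arguments change by $|W_j|/B$ and $|W_j|$. The derivative $\partial_t\Theta$ is bounded by $|t|+|y|$ times a polynomial in $|t|$. By \eqref{moments}, the third term thus changes by at most $\{C'/M+o(1)\}S$. It becomes $\sum_jW_jv(X_j)$ with
$$
v=BE\Theta\big((a^\circ-u^*)/B,\ \so+u^*-c\big).
$$
On a rescaled cell, the H\"older norm of the first argument is $\|a^\circ-u^*\|_{h,Q}/M$, and that of the second is $o(1)$. H\"older norms are submultiplicative up to a constant, and composition with $\Theta_1$ or $\Theta_2$ increases them at most polynomially. The form of $\Theta$, \eqref{moments} and \eqref{local} give $\|v\|_h\le M\{C'/M^2+o(1)\}$. Hence
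$$
ET\ge\beta_0(S+K'D)-CD-\{C'/M+o(1)\}(S+D).
$$

Under $H_0$, expand $\mu$ about $(0,\sigma_0)$. The arguments of $\Theta$ are now $(a^\circ/B,0)$, and the same bounds give $ET\le(C+C'/M)D$. Choose first $K'$ and then $M$ large. For large $n$ we obtain $ET\le\beta_0(S+K'D)/4$ under $H_0$ and $ET\ge3\beta_0(S+K'D)/4$ under $H_a$.

\emph{Step 4: its variance.} Given also the first subsample, the terms of $T$ are independent, and the expected conditional variance is at most $CB^{2-p}S$. The conditional mean is a sum of terms with second moments at most $CB^2W_j^2$. Two of these terms are independent if their design points are more than $4h$ apart. With probability tending to one, each design point has at most $Cnh^m\le Cb^{-p}$ others within that distance. Therefore $\operatorname{Var}T\le Cb^{2-p}S$.

Reject if $T>\beta_0(S+K'D)/2$. By Chebyshev's inequality, both conditional error probabilities are at most $Cb^{2-p}/S$. By \eqref{S} the test is consistent, which is a contradiction.
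\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
If $\Risk(\sigma_n)$ does not tend to zero, some subsequence is undetectable. Along it $J_2$ is bounded, by Lemma~\ref{J2}. So is $J_1$, by Lemma~\ref{J1} if $s>3m/2$ and because $J_1\le J_2+2$ if $p=q$. Since $I_n(\sigma_n)\le J_1+J_2+2$, this contradicts $I_n(\sigma_n)\to\infty$.
\end{proof}

\section{Concluding remarks}\label{end}

For the error distributions considered here, the index \eqref{index} determines, up to constant factors, how small a given departure from homoskedasticity can be and still be detected. With a single edge, the root-$n$ rate of Chown and M\"uller (2018) cannot be improved in smooth directions. It can be improved by a power of $n$ if there is a second edge or if the departure is sufficiently rough. In the rough case our weights follow only that part of the scale function which a regression function cannot imitate.

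The cancellation in \eqref{cross} resembles the cross-relation identity of blind channel identification (Xu, Liu, Tong and Kailath, 1995). Independent non-normal errors are also used to remove higher-order estimation bias, at the root-$n$ scale and through cumulants, by Jin, Mackey and Syrgkanis (2025).

Our tests are designed to establish the boundary, and their tuning constants are not optimised. They use $\sigma_n$ and the orders $s,p,q$. We make no claim about adaptation to these orders, about uniform detection over large classes of scale functions, or about the limiting power when $I_n$ stays of order one. Edges of order $p<1$ remain open, as does the upper bound for $p<q$ and $s\le3m/2$.

\end{document}
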